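# The Large-Population Limit of Maximum Entropy Inverse Reinforcement Learning: A Weak-Coupling Instability in Average-Reward Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum causal entropy inverse reinforcement learning for stationary mean-field games fixes the mean-field term at its observed long-run value and then maximises entropy. We ask whether this is the large-population limit of the same principle applied to $N$ agents with the same long-run data. With linear rewards it can fail to be, however weak the interaction. Scaling the interaction by $\gamma$, we identify a susceptibility of the equilibrium whose sign decides the question for small $\gamma$. If it is negative, the two problems agree. If it is positive, the limiting entropy per agent exceeds the mean-field value by $\exp(-(M+o(1))/\gamma)$, where $M$ is the value of a maximum-margin inverse problem. The maximiser then fluctuates macroscopically and uses actions that the mean-field solution excludes. Its reward, multiplied by $\gamma$, converges to the set of maximum-margin rewards. For affine interactions, the sign is given by an eigenvalue test on the unit circle. A universal kernel, or one additional scalar feature, restores agreement. We solve a congestion game exactly as an illustration.

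## 1 Introduction

Mean-field games (MFGs) describe a large population through one agent who faces the distribution of the others (Huang et al., 2006; Lasry and Lions, 2007). Inverse reinforcement learning (IRL) seeks a reward that explains observed behaviour. Since many rewards do so, a selection principle is needed. The two classical choices are maximum margin (Ng and Russell, 2000; Abbeel and Ng, 2004) and maximum causal entropy (Ziebart et al., 2010). The latter has been developed for average rewards (Wu et al., 2023) and for joint policies of several agents (Ziebart et al., 2011).

Alkır et al. (2026) formulate maximum causal entropy IRL for average-reward MFGs, following discounted versions by Anahtarci et al. (2024, 2025). Their learner knows two time averages: the state distribution $\mu_E$ and a feature expectation. It substitutes $\mu_E$ into the dynamics and the features, and maximises entropy subject to reproducing both averages. We call this the *frozen* problem. They prove that its solution is again a mean-field equilibrium.

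The data, however, say only that the population equals $\mu_E$ on average. Freezing adds the assertion that it equals $\mu_E$ at all times, while the purpose of maximum entropy is to assert nothing beyond the data. We therefore ask whether the principle, applied to the $N$ agents themselves, arrives at the frozen solution as $N\to\infty$.

To our knowledge, this question has not been studied. Other work on inverse MFGs treats adversarial algorithms (Chen et al., 2023), imitation error (Ramponi et al., 2023; Lambrecht and Laurière, 2026), and identification from entropy-regularised experts (Liao et al., 2026), in each case for the infinite-population model.

The closest results concern forward problems. Bayraktar and Kara (2023) prove convergence of finite-population average-cost control to its mean-field limit. Jacquet et al. (2022) show that cyclic control of a population can beat every steady state. Time-dependent optimisers also occur in large deviations of time averages, where they are called dynamical phase transitions (Bertini et al., 2005; Bodineau and Derrida, 2005; Gabrielli and Renger, 2020).

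The inverse problem has an additional feature. The expert is exactly optimal, so its statistics lie on the boundary of the frozen feasible region, where entropy has infinite slope. A gain of order $\eta\log(1/\eta)$ then competes with a cost linear in $\eta$, and wins at any coupling strength. The same balance drives the instability of one-dimensional lattices described by Peierls (1955).

### 1.1 Contributions

We first identify the limit of the $N$-agent problem (Theorem 5). This adapts standard mean-field control arguments to an entropy objective with constraints. The main results are the following.

(i) **Entropy gap.** For linear rewards we give conditions, separated by the sign of one number, under which the frozen problem is or is not the limit at weak coupling. In the second case we find the exact exponential order of the error (Theorem 10).

(ii) **Recovered reward.** In that case the $N$-agent maximum entropy principle selects a maximum-margin reward, in a normalisation determined by the game (Theorem 11).

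(iii) **Frequency criterion.** For affine interactions the sign can be read from a family of Hermitian forms (Theorem 15). When states are noisy records of past actions, congestion and coordination are equally able to cause failure (Corollary 16).

(iv) **Consistent reward classes.** Universal kernels, one quadratic statistic, or a strictly monotone affine interaction each make the frozen problem correct (Proposition 17).

### 1.2 Organisation

Section 2 states the two entropy problems and the large-population limit. Section 3 treats linear rewards, and Section 4 treats kernel rewards. Section 5 solves an example, and Section 6 concludes. Routine proofs are in the appendices.

## 2 Preliminaries

### 2.1 Mean-Field Games

Let $\mathcal X$ and $\mathcal A$ be finite state and action spaces, and let $p(\cdot\mid x,a,\mu)$ be the transition kernel. The reward is $r=\langle\theta_E,\varphi\rangle$, where the feature map $\varphi(x,a,\mu)$ takes values in a Hilbert space $\mathcal E$ and $\theta_E$ is unknown.

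Signed measures carry the $\ell_1$ norm. We write $\nu[f]=\sum_{x,a}\nu(x,a)f(x,a)$ and $(\mu\otimes\pi)(x,a)=\mu(x)\pi(a\mid x)$. Every $\nu\in\mathcal P(\mathcal X\times\mathcal A)$ factorises as $\nu^{\mathcal X}\otimes\pi_\nu$, with a fixed convention at null states. The zero-sum vectors in $\mathbb R^{\mathcal X}$ form the space $\mathbb R_0^{\mathcal X}$. Constants $C$ may change from line to line.

The expert $(\pi_E,\mu_E)$ is a mean-field equilibrium. That is, with the mean-field term fixed at $\mu_E$, the policy $\pi_E$ maximises the long-run average reward and leaves $\mu_E$ invariant. Put $\nu_E=\mu_E\otimes\pi_E$ and $\langle\varphi\rangle_E=\nu_E[\varphi(\cdot,\mu_E)]$.

**Assumption 1 (Regularity and minorisation).** The maps $p$ and $\varphi$ are $C^2$ in $\mu$ on $\mathcal P(\mathcal X)$, and $\mu_E$ has full support. There is a measure $\xi$ with $p(\cdot\mid x,a,\mu)\ge\xi$ for all $(x,a,\mu)$. The kernel $p$ is $L$-Lipschitz in $\mu$, and with $\kappa=1-\xi(\mathcal X)$ we have $\rho:=\kappa+L<1$.

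This assumption holds throughout. If $p$ does not depend on $\mu$, we take $L=0$, and the last condition is just minorisation. Define
$$
F(\nu)=\sum_{x,a}\nu(x,a)\,p(\cdot\mid x,a,\nu^{\mathcal X}),\qquad h(\nu)=-\nu[\log\pi_\nu],
$$
$$
s(\nu)=\big(\nu[\varphi(\cdot,\nu^{\mathcal X})]-\langle\varphi\rangle_E,\ \nu^{\mathcal X}-\mu_E\big)\in\mathcal E\times\mathbb R_0^{\mathcal X}.
$$
These are the next state distribution, the conditional entropy of the action, and the centred statistic. The function $h$ is continuous and concave. For every policy $\pi$, changing first the initial law and then the kernel gives
$$
\|F(\mu\otimes\pi)-F(\mu'\otimes\pi)\|\le\rho\|\mu-\mu'\|.\tag{1}
$$

### 2.2 Maximum Causal Entropy Principle

Let $e_x$ be the point mass at $x$, and set
$$
g(x,a,\mu)=\big(\varphi(x,a,\mu)-\langle\varphi\rangle_E,\ \ p(\cdot\mid x,a,\mu)-\mu_E,\ \ e_x-\mu_E\big),\qquad g_0=g(\cdot,\mu_E).
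$$
In occupation-measure form, the frozen problem of Alkır et al. (2026) is
$$
\textbf{(OPT)}\qquad H^\star=\max\{h(\nu):\nu\in\mathcal P(\mathcal X\times\mathcal A),\ \nu[g_0]=0\}.
$$
On the feasible set, $h$ is Shannon entropy minus a constant. There is therefore a unique maximiser $\nu^\star=\mu_E\otimes\pi^\star$.

Now consider $N$ agents with joint state $\mathbf x$ and joint action $\mathbf a$. Let $\nu^N$ be their empirical state–action distribution and $\mu^N$ its state marginal. Given $(\mathbf x,\mathbf a)$, the agents move independently according to $p(\cdot\mid x^i,a^i,\mu^N)$. By minorisation, each joint policy $\sigma(\mathbf a\mid\mathbf x)$ has a unique invariant law, with expectation $\mathbb E^\sigma$. We call $\mathbb E^\sigma s(\nu^N)$ its *statistic*. The $N$-agent problem is
$$
\textbf{(OPT)}_N\qquad H_N(y)=\sup\Big\{\tfrac1N\mathbb E^\sigma[-\log\sigma(\mathbf a\mid\mathbf x)]:\ \mathbb E^\sigma s(\nu^N)=y\Big\},
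$$
with $\sup\emptyset=-\infty$. The invariant laws of $(\mathbf x,\mathbf a)$ form a polytope, on which conditional entropy is concave. Hence $H_N$ is concave. Let $y_N^E$ be the statistic of $N$ agents who follow $\pi_E$ independently.

**Definition 2.** A vector $w$ is a *multiplier* of a concave function $H$ at $y$ if $y$ maximises $H(\cdot)+\langle w,\cdot\rangle$.

A multiplier $w=(\alpha,\zeta)$ of $H_N$ is the reward recovered by the principle. It makes the optimal joint policy soft-optimal for the per-agent reward $\langle\alpha,\varphi(x,a,\mu^N)\rangle+\zeta_x$.

### 2.3 Closed Measures and the Large-Population Limit

The limit is described by occupation measures of the whole population. We borrow the terminology of Aubry–Mather theory.

**Definition 3.** A probability measure $m$ on $\mathcal P(\mathcal X\times\mathcal A)$ is *closed* if $\nu^{\mathcal X}$ and $F(\nu)$ have the same law under $m$. A *flow* is a stationary process $(\nu_t)_{t\in\mathbb Z}$ with $\nu_{t+1}^{\mathcal X}=F(\nu_t)$.

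**Lemma 4 (Flows).** The closed measures are exactly the one-time marginals of flows. Every stationary process of policies $(\pi_t)$ drives a unique flow $\nu_t=\mu_t\otimes\pi_t$.

Closed measures form a compact convex set. Thus
$$
\bar H(y)=\sup\Big\{\int h\,dm:\ m\text{ closed},\ \int s\,dm=y\Big\}
$$
is concave and upper semicontinuous, and the supremum is attained when finite. Since $\delta_{\nu^\star}$ is closed, $\bar H(0)\ge H^\star$.

**Theorem 5 (Large-population limit).**

(i) Let $\sigma_N$ be joint policies whose statistics tend to $y$. Suppose that the law of $\nu^N$ tends to $m$ along a subsequence. Then $m$ is closed, $\int s\,dm=y$, and the upper limit of the entropy per agent along that subsequence is at most $\int h\,dm$.

(ii) For every closed $m$ there are joint policies with statistic within $CN^{-1/2}$ of $\int s\,dm$ and entropy per agent at least $\int h\,dm-CN^{-1/2}$. Also, $\|y_N^E\|\le CN^{-1/2}$.

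(iii) Suppose that $\dim\mathcal E<\infty$ and that $\bar H$ is finite near $0$. Then $H_N(y_N^E)\to\bar H(0)$. For large $N$, multipliers of $H_N$ at $y_N^E$ exist and are bounded, and their limit points are multipliers of $\bar H$ at $0$.

The proofs are in Appendix A. By (i) and (ii),
$$
\sup_{\|y\|\le\epsilon_N}H_N(y)\longrightarrow\bar H(0)\qquad\text{whenever }\epsilon_N\to0\text{ and }\sqrt N\epsilon_N\to\infty.
$$
The laws of $\nu^N$ under the optimal policies accumulate only at maximisers for $\bar H(0)$. Our question is therefore whether $\delta_{\nu^\star}$ is the only such maximiser. In the construction behind (ii), the agents randomise independently given a public signal, so reaching $\bar H(0)$ does not require them to observe one another.

## 3 Finite-Dimensional Linear Reward Model

**Assumption 6 (Non-trivial linear reward).** We have $\mathcal E=\mathbb R^k$, and some policy is not optimal against $\mu_E$.

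This assumption holds throughout the section. For $\gamma\in[0,1]$, define the game at *coupling* $\gamma$ by
$$
p_\gamma=(1-\gamma)\,p(\cdot\mid\cdot,\mu_E)+\gamma p,\qquad \varphi_\gamma=(1-\gamma)\,\varphi(\cdot,\mu_E)+\gamma\varphi.
$$
The original game is $\gamma=1$. All these games satisfy Assumption 1, have the equilibrium $(\pi_E,\mu_E)$, and give the same problem (OPT). We write $g_\gamma,F_\gamma,s_\gamma,\bar H_\gamma$ for the associated objects. The *entropy gap* is
$$
G(\gamma)=\bar H_\gamma(0)-H^\star\ge0.
$$
A measure $m$ is *feasible at $\gamma$* if it is closed for $F_\gamma$ and $\int s_\gamma\,dm=0$. Constants below do not depend on $\gamma$ or $m$.

### 3.1 Margin and Susceptibility

Let $S=\operatorname{supp}\nu^\star$. The map $g$ takes values in the Euclidean space $W=\mathbb R^k\times\mathbb R_0^{\mathcal X}\times\mathbb R_0^{\mathcal X}$, which is the space of dual variables used by Alkır et al. (2026). Define
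$$
W_S=\{\lambda\in W:\langle\lambda,g_0\rangle=0\text{ on }S\},\qquad \Delta(\lambda)=\min_{(x,a)\notin S}\big(-\langle\lambda,g_0(x,a)\rangle\big),
$$
$$
\mathcal C=\{\lambda\in W_S:\Delta(\lambda)\ge0\}.
$$
For $\lambda=(\alpha,\beta,\theta)\in\mathcal C$, the vector $\beta$ solves the frozen average-reward optimality equation for the reward $\langle\alpha,\varphi\rangle+\zeta_x$, where $\zeta=\beta+\theta$. All actions in $S$ are optimal, and $\Delta(\lambda)$ is the smallest Bellman gap outside $S$. Thus $\mathcal C$ is the cone of rewards that rationalise $\pi^\star$, and $\Delta$ is their *margin*.

Let $\mathcal V$ be the set of $v\in\mathbb R^{\mathcal X\times\mathcal A}$ with total mass zero, $v\ge0$ on $S^c$, and $v(S^c)=1$. Adding a multiple of $\nu^\star$ to $v$ changes its total mass without changing $v[g_0]$. Hence
$$
\{v[g_0]:v\in\mathcal V\}=\operatorname{span}g_0(S)+\operatorname{conv}g_0(S^c).\tag{2}
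$$

**Lemma 7 (Frozen solution).** The set $S^c$ is non-empty, and some $\lambda^\circ\in\mathcal C$ has $\Delta(\lambda^\circ)>0$. There is $\lambda^\star\in W$ such that
$$
\log\pi^\star(a\mid x)=\langle\lambda^\star,g_0(x,a)\rangle-H^\star\qquad\text{on }S.\tag{3}
$$

We next isolate the part of the interaction that survives time averaging. Let $J=\nu^\star[\partial_\mu g(\cdot,\mu_E)]$ and
$$
R(\nu)=\nu[g(\cdot,\nu^{\mathcal X})-g_0]-J(\nu^{\mathcal X}-\mu_E).
$$
The $C^2$ map $R$ and its derivative vanish at $\nu^\star$. Taylor's theorem gives
$$
\|R(\nu)\|\le C\|\nu-\nu^\star\|\,\|\nu^{\mathcal X}-\mu_E\|,\qquad
\|R(\nu)-R(\nu')\|\le C\|\nu-\nu'\|\big(\|\nu'-\nu^\star\|+\|\nu-\nu'\|\big).\tag{4}
$$
Moreover,
$$
\Gamma_\gamma(\nu):=\nu[g_\gamma(\cdot,\nu^{\mathcal X})]=\nu[g_0]+\gamma J(\nu^{\mathcal X}-\mu_E)+\gamma R(\nu).\tag{5}
$$
The first and third components of $\Gamma_\gamma$ form $s_\gamma$. The second is $F_\gamma-\mu_E$.

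For a policy $\pi$ supported on $S$, put
$$
K_\pi(x)=\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi^\star(\cdot\mid x)\big),\qquad I(\mu\otimes\pi)=\sum_x\mu(x)K_\pi(x).
$$
The numbers $K_\pi(x)$ are uniformly bounded. Let $\mathcal M_S$ be the set of measures on $\mathcal P(S)$ that are closed for $F_0$.

Along a flow of $F_0$, write $d_t=\mu_t-\mu_E$ and $u_t=\nu_t-\mu_t\otimes\pi^\star$. Then
$$
\nu_t-\nu^\star=u_t+d_t\otimes\pi^\star,\qquad d_{t+1}=Pd_t+Bu_t,\tag{6}
$$
where $Bu=\sum_{x,a}u(x,a)p(\cdot\mid x,a,\mu_E)$ and $Pd=B(d\otimes\pi^\star)$. On $\mathbb R_0^{\mathcal X}$, the operator $P$ has norm at most $\kappa$.

**Lemma 8 (Cost of fluctuations).** Every flow of $F_0$ driven by policies $\pi_t$ supported on $S$ satisfies
$$
\mathbb E\|d_t\|^2\le C\,\mathbb E\|u_t\|^2,\qquad \mathbb E\|\nu_t-\nu^\star\|^2+\mathbb E\max_xK_{\pi_t}(x)\le C\,\mathbb E I(\nu_t).
$$

Lemmas 7 and 8 are proved in Appendix B.

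**Definition 9.** The *susceptibility* of $\lambda\in W$ is
$$
\chi(\lambda)=\sup_{m\in\mathcal M_S\setminus\{\delta_{\nu^\star}\}}\frac{\int\langle\lambda,R\rangle\,dm}{\int I\,dm}.
$$
Set $\chi_\star=\min\{\chi(\lambda):\lambda\in\mathcal C,\ \|\lambda\|=1\}$, and define the *maximum margin*
$$
M=\sup\{\Delta(\lambda):\lambda\in\mathcal C,\ \chi(\lambda)\le1\}.\tag{7}
$$

The susceptibility is the best rate at which a population can exchange entropy for collective payoff by fluctuating among equilibrium actions. If $\pi^\star$ is deterministic, then $\mathcal M_S=\{\delta_{\nu^\star}\}$ and $\chi\equiv-\infty$. Otherwise, (4) and Lemma 8 show that $\chi$ is the support function of a non-empty bounded set, so it is finite, sublinear and continuous.

The same estimates show that a strict sign of $\chi_\star$ survives $C^2$-small perturbations of $p$ and $\varphi$ that preserve their values at $\mu_E$.

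### 3.2 Entropy Gap and Recovered Reward

**Theorem 10 (Entropy gap).**

(i) Suppose that $\chi_\star<0$. Alternatively, suppose that $p$ does not depend on $\mu$ and some $\lambda\in\mathcal C$ satisfies $\chi(\lambda)\le0<\Delta(\lambda)$. Then, for all small $\gamma$, we have $G(\gamma)=0$, and $\delta_{\nu^\star}$ is the only maximiser for $\bar H_\gamma(0)$.

(ii) Suppose that $\chi_\star>0$. Then $0<M<\infty$. For any choice of maximisers $m_\gamma$, each of
$$
G(\gamma),\qquad\int\nu(S^c)\,dm_\gamma,\qquad\int\|\nu^{\mathcal X}-\mu_E\|^2\,dm_\gamma
$$
equals $\exp\big(-(M+o(1))/\gamma\big)$ as $\gamma\downarrow0$. If $p$ does not depend on $\mu$, then $G(\gamma)>0$ for every $\gamma\in(0,1]$.

**Theorem 11 (Recovered reward).** Suppose that $\chi_\star>0$, and let
$$
\mathcal W=\{(\alpha,\beta+\theta):(\alpha,\beta,\theta)\text{ attains (7)}\}.
$$
For all small $\gamma>0$, the function $\bar H_\gamma$ is finite near $0$, so Theorem 5(iii) applies. If $w_{N,\gamma}$ is a multiplier of the $N$-agent problem at coupling $\gamma$ with the exact expert statistic, then
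$$
\lim_{\gamma\downarrow0}\ \limsup_{N\to\infty}\ \operatorname{dist}(\gamma w_{N,\gamma},\mathcal W)=0.
$$

**Remark 12.** The frozen problem has no multiplier, since a Boltzmann distribution has full support and $S^c\ne\emptyset$. In Theorem 11, population fluctuations keep the reward finite and act asymptotically as the constraint $\chi\le1/\gamma$. It is known that weak explicit regularisation of exponential-type losses selects a maximum margin (Rosset et al., 2003). Here the regulariser comes from the game itself.

The proofs rest on two estimates. Informally, using excluded actions with frequency $\eta$ gains entropy $\eta\log(1/\eta)$. Fluctuations can restore the expert's statistics at an entropy cost of $M\eta/\gamma$, and no more cheaply to leading order.

### 3.3 Upper Estimate

**Proposition 13.** Let $m$ be feasible at $\gamma$, and put $\eta=\int\nu(S^c)\,dm$. Then
$$
\Delta(\lambda)\,\eta\le\gamma\int\langle\lambda,R\rangle\,dm\qquad\text{for all }\lambda\in W_S.\tag{8}
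$$
Furthermore, there is $\tilde m\in\mathcal M_S$ such that, with $\iota=\int I\,d\tilde m$,
$$
\int\|\nu-\nu^\star\|^2\,dm\le C(\iota+\eta),\tag{9}
$$
$$
\Big\|\int R\,dm-\int R\,d\tilde m\Big\|\le C\eta+C\gamma L\iota,\tag{10}
$$
$$
\int h\,dm-H^\star\le\eta\log(1/\eta)+C\eta-(1-C\gamma)\iota.\tag{11}
$$

*Proof.* Feasibility gives $\int\Gamma_\gamma\,dm=0$ and $\int\nu^{\mathcal X}dm=\mu_E$. By (5),
$$
\int\nu[g_0]\,dm=-\gamma\int R\,dm.\tag{12}
$$
Pairing with $\lambda\in W_S$ proves (8).

**Step 1: A comparison flow.** Let $(\nu_t)$ be a flow of $F_\gamma$ with marginal $m$. Put $\mu_t=\nu_t^{\mathcal X}$ and $\eta_t=\nu_t(S^c)$. Let $\tilde\pi_t(\cdot\mid x)$ be the normalised restriction of $\nu_t(x,\cdot)$ to $S$, or $\pi^\star(\cdot\mid x)$ if that restriction vanishes. Then $\|\nu_t-\mu_t\otimes\tilde\pi_t\|=2\eta_t$.

Let $\tilde\nu_t=\tilde\mu_t\otimes\tilde\pi_t$ be the flow of $F_0$ driven by these policies, and let $\tilde m$ be its marginal. Changing in turn the policy, the state distribution and the coupling gives
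$$
\|\mu_{t+1}-\tilde\mu_{t+1}\|\le2\eta_t+\rho\|\mu_t-\tilde\mu_t\|+\gamma L\|\tilde\mu_t-\mu_E\|.
$$
Iterating, we obtain $\|\nu_t-\tilde\nu_t\|\le b_t+\gamma Lc_t$, where
$$
b_t=2\eta_t+2\sum_{j\ge0}\rho^j\eta_{t-1-j},\qquad c_t=\sum_{j\ge0}\rho^j\|\tilde\mu_{t-1-j}-\mu_E\|.
$$
Both processes are bounded by a constant, and $\mathbb Eb_t\le C\eta$. Lemma 8 gives $\mathbb Ec_t^2\le C\iota$ and $\mathbb E\|\tilde\nu_t-\nu^\star\|^2\le C\iota$. This proves (9). The second bound in (4) and the Cauchy–Schwarz inequality then give (10).

**Step 2: Entropy.** Let $\mu_t^S$ be the state marginal of the restriction of $\nu_t$ to $S$. Apply the chain rule for entropy, revealing first whether $(x,a)\in S$. This yields
$$
h(\nu_t)\le\eta_t\log\frac{e|\mathcal A|}{\eta_t}-\sum_S\nu_t\log\tilde\pi_t
=\eta_t\log\frac{e|\mathcal A|}{\eta_t}-\sum_x\mu_t^S(x)K_{\tilde\pi_t}(x)-\sum_S\nu_t\log\pi^\star.
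$$
We bound the means of the three terms on the right.

By Jensen's inequality, the first has mean at most $\eta\log(1/\eta)+C\eta$.

For the second, note that $\|\mu_t^S-\tilde\mu_t\|\le\|\nu_t-\tilde\nu_t\|\le b_t+C\gamma$. Since $K_{\tilde\pi_t}$ is bounded, Lemma 8 gives
$$
\mathbb E\sum_x\mu_t^S(x)K_{\tilde\pi_t}(x)\ge\iota-C\,\mathbb Eb_t-C\gamma\,\mathbb E\max_xK_{\tilde\pi_t}(x)\ge(1-C\gamma)\iota-C\eta.
$$

By (3), the third term is at most $H^\star-\langle\lambda^\star,\nu_t[g_0]\rangle+C\eta_t$. By (12), (4) and (9), its mean is at most $H^\star+C\gamma\iota+C\eta$. Adding the three bounds proves (11). ∎

### 3.4 Lower Estimate

For $y=(y_1,y_2)\in\mathbb R^k\times\mathbb R_0^{\mathcal X}$, write $\hat y=(y_1,y_2,y_2)\in W$ and
$$
M(y)=\sup\{\Delta(\lambda)+\langle\lambda,\hat y\rangle:\lambda\in W_S,\ \chi(\lambda)\le1\}.
$$
Taking $\lambda=0$ shows that $M(y)\ge0$. In particular, $M(0)=M$.

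**Proposition 14.** Suppose that $\chi_\star>0$. For $y$ in a neighbourhood of $0$, the supremum $M(y)$ is attained, and all maximisers lie in one bounded set. For every such $y$ and every $M'>M(y)$, there are $C',\gamma'>0$ such that
$$
\bar H_\gamma(\eta y)\ge H^\star+\eta\Big(\log\frac1\eta-\frac{M'}\gamma-C'\Big)\qquad\text{for }0<\gamma\le\gamma',\quad0<\eta\le\gamma^2.\tag{13}
$$

*Proof.* **Step 1: Coercivity.** The function $\chi_++\Delta_-$ is continuous and positively homogeneous on $W_S$. Since $\chi_\star>0$, it is positive away from $0$. It is therefore at least $2c\|\lambda\|$ for some $c>0$. For $\|\hat y\|\le c$ and $\lambda\in W_S$, it follows that
$$
\Delta(\lambda)+\langle\lambda,\hat y\rangle\ge0\quad\Longrightarrow\quad\chi(\lambda)\ge c\|\lambda\|.\tag{14}
$$
Thus the supremum defining $M(y)$ is attained, and only at points with $\|\lambda\|\le1/c$.

**Step 2: Separation.** Consider the convex set
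$$
\mathcal K=\Big\{v[g_0]+\int R\,dn:\ v\in\mathcal V,\ \ n\in[0,\infty)\cdot\mathcal M_S,\ \int I\,dn\le M'\Big\}\subset W.
$$
By (2), its support function is $+\infty$ outside $W_S$ and equals $M'\chi_+-\Delta$ on $W_S$.

Suppose that $\hat y$ is not an interior point of $\mathcal K$. Then some non-zero $\lambda\in W_S$ satisfies
$$
\Delta(\lambda)+\langle\lambda,\hat y\rangle\ge M'\chi(\lambda)_+.
$$
By (14), $\chi(\lambda)>0$. Dividing by $\chi(\lambda)$ gives $M(y)\ge M'$, a contradiction.

Hence $\hat y$ lies in the interior of a full-dimensional simplex $\Sigma\subset\mathcal K$. Write its vertices as $z_j=v_j[g_0]+\int R\,dn_j$. For the rest of the proof, constants may depend on these finitely many objects.

**Step 3: Exact matching.** Each $n_j$ is a multiple of the marginal of a flow of $F_0$ with policies supported on $S$. Drive $F_\gamma$ with the same policies, and let $n_j^\gamma$ be the same multiple of the new marginal. By (1), the two flows differ by at most $C\gamma$ at all times. Since $R$ is Lipschitz and $I(\mu\otimes\pi)$ is uniformly Lipschitz in $\mu$,
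$$
\int R\,dn_j^\gamma=\int R\,dn_j+O(\gamma),\qquad\int I\,dn_j^\gamma\le M'+C\gamma.
$$
For $z\in\Sigma$, define $v_z$ and $n_z^\gamma$ by barycentric interpolation, and let $\tau_z$ be the mass of $n_z^\gamma$. Put $\epsilon=\eta/\gamma$, so that $\eta\le\epsilon\le\gamma$ and $\epsilon^2\le\eta$. Define
$$
m_z=(1-\epsilon\tau_z)\,\delta_{\nu_z}+\epsilon\,n_z^\gamma,
$$
where $\nu_z$ is chosen to give $m_z$ the barycentre $\nu^\star+\eta v_z$.

The vector $\nu_z$ has mass one and equals $\nu^\star+O(\epsilon)$. On $S^c$ it equals $\eta v_z/(1-\epsilon\tau_z)\ge0$. It is therefore a probability measure for small $\gamma$. By (5) and (4), uniformly in $z$,
$$
\frac1\eta\int\Gamma_\gamma\,dm_z=v_z[g_0]+\gamma Jv_z^{\mathcal X}+\frac{1-\epsilon\tau_z}{\epsilon}R(\nu_z)+\int R\,dn_z^\gamma=z+O(\gamma).
$$
For small $\gamma$, the continuous map $z\mapsto\hat y+z-\eta^{-1}\int\Gamma_\gamma\,dm_z$ thus sends $\Sigma$ into itself. Brouwer's theorem provides $z$ with $\int\Gamma_\gamma\,dm_z=\eta\hat y$.

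The last two components of $\hat y$ agree, so $F_\gamma(\nu)-\nu^{\mathcal X}$ integrates to zero under $m_z$. It also integrates to zero under $n_z^\gamma$. Hence $F_\gamma(\nu_z)=\nu_z^{\mathcal X}$. Consequently $m_z$ is closed for $F_\gamma$, and $\int s_\gamma\,dm_z=\eta y$.

**Step 4: Entropy.** Put $\ell(\nu)=h(\nu)+\langle\lambda^\star,\nu[g_0]\rangle-H^\star$. By (3), $\ell=-I$ on $\mathcal P(S)$, and in general
$$
\ell(\nu)=-\sum_{S^c}\nu\log\pi_\nu-\sum_S\nu\log\frac{\pi_\nu}{\pi^\star}+O(\nu(S^c)).
$$
Take $\nu=\nu_z$. On $S^c$ we have $\pi_\nu\le C\eta$. The inequality $\log t\le t-1$ gives
$$
\sum_S\nu\log\frac{\pi_\nu}{\pi^\star}\le\sum_S\nu^{\mathcal X}\frac{(\pi_\nu-\pi^\star)^2}{\pi^\star}-\nu(S^c)\le C\epsilon^2\le C\eta.
$$
Since $(1-\epsilon\tau_z)\nu_z(S^c)=\eta$, we conclude that
$$
\int\ell\,dm_z\ge\eta\log(1/\eta)-C\eta-\epsilon(M'+C\gamma).
$$
Finally, $\int h\,dm_z-H^\star=\int\ell\,dm_z-\eta\langle\lambda^\star,v_z[g_0]\rangle$. This proves (13). ∎

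### 3.5 Proofs of the Main Theorems

*Proof of Theorem 10.* Apply Proposition 13 to a maximiser $m=m_\gamma$.

(i) We claim that there are $\lambda\in\mathcal C$ and $c\ge0$ such that $\Delta(\lambda)>0$,
$$
\int\langle\lambda,R\rangle\,dn\le-c\int I\,dn\qquad\text{for all }n\in\mathcal M_S,
$$
and either $c>0$ or $L=0$. If $\pi^\star$ is deterministic, take $\lambda=\lambda^\circ$ and $c=1$. If $-\infty<\chi_\star<0$, add a small multiple of $\lambda^\circ$ to a vector attaining $\chi_\star$. Under the alternative hypothesis, take $c=0$.

By (8) and (10),
$$
\Delta(\lambda)\eta\le\gamma(-c+C\gamma L)\iota+C\gamma\eta.
$$
For small $\gamma$ this forces $\eta=0$. Then (11) gives $0\le G(\gamma)\le-\iota/2$. Hence $G(\gamma)=\iota=0$, and (9) gives $m=\delta_{\nu^\star}$.

(ii) By Proposition 14, $M$ is finite and is attained at some $\hat\lambda$. A small multiple of $\lambda^\circ$ shows that $M>0$.

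For $M'>M$, apply (13) with $y=0$ and $\eta=\exp(-M'/\gamma-C'-1)$. For small $\gamma$, this gives
$$
G(\gamma)\ge\exp(-M'/\gamma-C'-1).
$$
For the converse, let $\eta$ and $\iota$ again be those of the maximiser. Inequalities (8) and (10) at $\hat\lambda$ give $M\eta\le\gamma(1+C\gamma)\iota+C\gamma\eta$. Thus $\iota\ge(M/\gamma-C)\eta$. Substituting in (11) and maximising over $\eta$, we find
$$
G(\gamma)\le\eta\Big(\log\frac1\eta-\frac M\gamma+C\Big)\le Ce^{-M/\gamma}.\tag{15}
$$
Therefore $\gamma\log G(\gamma)\to-M$.

Since $G(\gamma)>0$, the first inequality in (15) gives both $\eta\le Ce^{-M/\gamma}$ and $G(\gamma)\le\eta\log(1/\eta)$. Hence $\gamma\log\eta\to-M$.

Now (11) gives $\iota\le C\eta/\gamma$. By (9), the variance $V=\int\|\nu^{\mathcal X}-\mu_E\|^2dm$ is at most $C\eta/\gamma$. Conversely, (8), (4), (9) and the Cauchy–Schwarz inequality give $M\eta\le C\gamma\sqrt{V\eta/\gamma}$. Thus $V$ is of order $\eta/\gamma$, and $\gamma\log V\to-M$.

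Finally, suppose that $p$ does not depend on $\mu$, and let $0<\gamma<\gamma_1\le1$. The map $F$ is linear and independent of the coupling. The barycentre $\bar\nu$ of $m_\gamma$ therefore satisfies $F(\bar\nu)=\bar\nu^{\mathcal X}=\mu_E$ and $R(\bar\nu)=0$. By (5), the measure
$$
\frac\gamma{\gamma_1}m_\gamma+\Big(1-\frac\gamma{\gamma_1}\Big)\delta_{\bar\nu}
$$
is feasible at $\gamma_1$. By concavity of $h$, its entropy is at least that of $m_\gamma$. So $G$ is non-decreasing, and hence positive on $(0,1]$. ∎

*Proof of Theorem 11.* Apply (13) with $\eta=\gamma^2$ and with $y$ ranging over the vertices of a small simplex around $0$. By concavity, $\bar H_\gamma$ is finite near $0$ for small $\gamma$. By Theorem 5(iii), it suffices to show that $\operatorname{dist}(\gamma w_\gamma,\mathcal W)\to0$ for any multipliers $w_\gamma$ of $\bar H_\gamma$ at $0$.

Put $\eta=e^{-M/\gamma}$. By Definition 2 and (15),
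$$
\bar H_\gamma(\eta y)+\eta\langle w_\gamma,y\rangle\le\bar H_\gamma(0)\le H^\star+C\eta.
$$
Insert (13), multiply by $\gamma/\eta$, let $\gamma\downarrow0$, and then let $M'\downarrow M(y)$. For every small $y$ we obtain
$$
\limsup_{\gamma\downarrow0}\langle\gamma w_\gamma,y\rangle\le M(y)-M.
$$
Thus $\gamma w_\gamma$ is bounded as $\gamma\downarrow0$.

Let $w$ be a limit point and fix any $y$. For small $t>0$, let $\lambda_t$ attain $M(ty)$. Since $\Delta(\lambda_t)\le M$,
$$
\langle w,y\rangle\le\frac{M(ty)-M}{t}\le\langle\lambda_t,\hat y\rangle.
$$
The $\lambda_t$ are bounded and $M(ty)\ge M-O(t)$, so their limit points as $t\downarrow0$ attain (7). Also, $\langle(\alpha,\beta,\theta),\hat y\rangle=\langle(\alpha,\beta+\theta),y\rangle$. Hence $\langle w,y\rangle\le\max_{w'\in\mathcal W}\langle w',y\rangle$ for every $y$. The set $\mathcal W$ is compact and convex, so $w\in\mathcal W$. ∎

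### 3.6 A Frequency Criterion

The susceptibility is a supremum over stationary processes. We now compare it with a finite-dimensional quantity, using the second-variation idea of periodic control (Bittanti et al., 1973). Assume that $\pi^\star$ is not deterministic.

Let $U$ be the space of $u\in\mathbb C^S$ with $u^{\mathcal X}=0$, and put
$$
\|u\|_\star^2=\sum_S\frac{|u|^2}{\nu^\star},\qquad T_\omega u=u+\big((e^{i\omega}-P)^{-1}Bu\big)\otimes\pi^\star.
$$
Let $Q_\lambda$ be the Hessian of $\langle\lambda,R\rangle$ at $\nu^\star$, extended to a Hermitian form. Define
$$
\chi^{\rm lin}(\lambda)=\max_{\omega\in[0,2\pi]}\ \max_{u\in U\setminus\{0\}}\frac{Q_\lambda(T_\omega u)}{\|u\|_\star^2}.
$$
The inner maximum is the largest eigenvalue of a Hermitian matrix of size $|S|-|\mathcal X|$.

**Theorem 15 (Frequency criterion).** We always have $\chi\ge\chi^{\rm lin}$. If $p$ and $\varphi$ are affine in $\mu$, then $\chi(\lambda)$ and $\chi^{\rm lin}(\lambda)$ have the same sign. In that case, when they are non-negative,
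$$
\chi^{\rm lin}(\lambda)\le\chi(\lambda)\le\frac{\chi^{\rm lin}(\lambda)}{\min_S\nu^\star}.
$$

*Proof.* Let $\phi$ be uniform on $[0,2\pi]$. By (6), for small $\delta$ the process
$$
\nu_t=\nu^\star+\delta\operatorname{Re}\big(e^{i(\omega t+\phi)}T_\omega u\big)
$$
is a flow of $F_0$ in $\mathcal P(S)$. Taylor expansion gives
$$
\mathbb E\langle\lambda,R(\nu_t)\rangle=\tfrac{\delta^2}4Q_\lambda(T_\omega u)+o(\delta^2),\qquad\mathbb EI(\nu_t)=\tfrac{\delta^2}4\|u\|_\star^2+o(\delta^2).
$$
Thus $\chi\ge\chi^{\rm lin}$.

In the affine case, $2\langle\lambda,R(\nu)\rangle=Q_\lambda(\nu-\nu^\star)$ exactly. Take any flow of $F_0$ in $\mathcal P(S)$. Let $\Xi$ be the positive semidefinite spectral measure of the uncentred second moments of $(u_t)$. By (6), $\nu_t-\nu^\star$ is obtained from $(u_t)$ by a summable filter with transfer function $T_\omega$. Hence
$$
2\,\mathbb E\langle\lambda,R(\nu_t)\rangle=\int\operatorname{tr}\big(T_\omega^*Q_\lambda T_\omega\,\Xi(d\omega)\big)\le\chi^{\rm lin}(\lambda)\,\mathbb E\|u_t\|_\star^2.
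$$
The remaining assertions now follow from
$$
\big(\min_S\nu^\star\big)\,\mathbb E\|u_t\|_\star^2\le2\,\mathbb EI(\nu_t)\le C\,\mathbb E\|u_t\|_\star^2.
$$
The left inequality follows from Pinsker's inequality $\|u_t\|^2\le2I(\nu_t)$. For the right one, if $\mu_t\ge\mu_E/2$, then bounding relative entropy by the chi-squared divergence gives $I(\nu_t)\le2\|u_t\|_\star^2$. Otherwise $I(\nu_t)\le C\|d_t\|^2$, because $I$ is bounded. Take expectations and use Lemma 8. ∎

The next result concerns games in which the state is a noisy record of the last action and matters only through the mean-field term.

**Corollary 16 (Lagged interactions).** Suppose that $\pi^\star$ is not deterministic, and that $p$ and $\varphi$ are affine in $\mu$ and independent of $x$. Define the sesquilinear form
$$
A_\lambda(u,u')=\sum_{x,a}\overline{u(x,a)}\,\big\langle\lambda,\partial_\mu g(x,a,\mu_E)Bu'\big\rangle\qquad\text{on }U.
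$$
Then $\chi_\star>0$ if and only if $A_\lambda\ne0$ for every non-zero $\lambda\in\mathcal C$.

*Proof.* Feasibility in (OPT) depends only on the two marginals of $\nu$. So $\nu^\star$ is their product, $\pi^\star$ is independent of $x$, and $P=0$.

The derivative $\partial_\mu g$ is independent of $x$, and $d\otimes\pi^\star$ has zero action marginal when $d$ has zero mass. It follows that
$$
Q_\lambda(T_\omega u)=2\operatorname{Re}\big(e^{-i\omega}A_\lambda(u,u)\big).
$$
Hence $\chi^{\rm lin}(\lambda)=2\max_u|A_\lambda(u,u)|/\|u\|_\star^2$. By polarisation, this is positive exactly when $A_\lambda\ne0$. Apply Theorem 15. ∎

The condition says that, under each non-zero rationalising reward, some change in today's mix of equilibrium actions changes their relative values tomorrow. It is unaffected by reversing the sign of the interaction.

## 4 Reproducing Kernel Hilbert Space Reward Model

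We return to a general Hilbert space $\mathcal E$ and to the original game. The frozen problem is correct when the features can certify that the population does not fluctuate.

**Proposition 17 (Consistency).** Under either of the following conditions, $\bar H(0)=H^\star$ and $\delta_{\nu^\star}$ is the only maximiser.

(a) For some $b:\mathcal X\to\mathbb R^j$, the maps $p$ and $\varphi$ depend on $\mu$ only through $\mu[b]=\sum_x\mu(x)b(x)$. The function $\langle b(x),\mu[b]\rangle$ is a uniform limit of rewards $\langle\psi,\varphi(x,a,\mu)\rangle$ with $\psi\in\mathcal E$.

(b) The kernel $p$ does not depend on $\mu$. The expert's reward is $r_1(x,a)+f(x,\mu)$, where $f$ is affine in $\mu$ and $(\mu-\mu')[f(\cdot,\mu)-f(\cdot,\mu')]<0$ for $\mu\ne\mu'$.

*Proof.* Let $m$ be closed with $\int s\,dm=0$. Let $\bar\nu$ be its barycentre, and write $\mu=\nu^{\mathcal X}$.

Under (a), feature matching gives $\int|\mu[b]|^2dm=|\mu_E[b]|^2$. The mean of $\mu[b]$ is $\mu_E[b]$, so $\mu[b]=\mu_E[b]$ almost surely.

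Under (b), feature matching and the affinity of $f$ give
$$
0=(\bar\nu-\nu_E)[r(\cdot,\mu_E)]+\int(\mu-\mu_E)[f(\cdot,\mu)-f(\cdot,\mu_E)]\,dm.
$$
The first term is non-positive, because $\bar\nu$ is an invariant occupation measure and $\pi_E$ is optimal. Monotonicity then forces $\mu=\mu_E$ almost surely.

In both cases $g(\cdot,\mu)=g_0$ almost surely, so $\bar\nu$ is feasible for (OPT). Therefore
$$
\int h\,dm=h(\bar\nu)-\int\mathrm{KL}(\nu\,\|\,\mu\otimes\pi_{\bar\nu})\,dm\le H^\star.
$$
Equality requires $\bar\nu=\nu^\star$ and $\nu=\mu\otimes\pi^\star$ almost surely. By the uniqueness in Lemma 4, this means $m=\delta_{\nu^\star}$. ∎

Taking $b(x)=e_x$ shows that (a) holds for every universal kernel, that is, every kernel whose RKHS is uniformly dense in the continuous functions. It also holds for any linear model once the scalar feature $\varphi_0(x,a,\mu)=\mu(x)$ is added. This feature leaves (OPT) unchanged, since its frozen expectation is already fixed by the state marginal. It nevertheless removes the entropy gap.

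The feature maps in both experiments of Alkır et al. (2026) satisfy (a). Their malware model contains the feature $x\mu_{\rm av}$, and their consumer-choice model uses a Gaussian kernel in the state, the action and the provider shares.

## 5 An Exactly Solvable Illustration

Let $\mathcal X=\{-1,1\}$ represent two providers. An agent requests one of them or stays idle, so $\mathcal A=\{-1,0,1\}$. For $\kappa\in(0,1)$, take
$$
p(x'\mid x,a,\mu)=\frac{1+\kappa ax'}2,\qquad\varphi_\gamma(x,a,\mu)=-\mathbf 1_{\{a=0\}}-\gamma a\mu_{\rm av},\qquad\mu_{\rm av}=\mu(1)-\mu(-1).
$$
The reward is this single feature. It penalises idleness and requests to the more crowded provider.

The only equilibrium mean-field term is uniform, and the expert tosses a fair coin between the providers. That coin strictly dominates idleness at every $\mu$. The frozen problem returns the expert, with $H^\star=\log2$.

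Here $W_S=\{(\alpha,0,0):\alpha\in\mathbb R\}$ and $\Delta=\alpha$. Let $b_t$ be the mean action along a flow, so that $\mu_{\rm av}$ at time $t$ is $\kappa b_{t-1}$. For $\lambda=(1,0,0)$ and a flow in $\mathcal P(S)$, Pinsker's inequality gives
$$
\mathbb E\langle\lambda,R(\nu_t)\rangle=-\kappa\,\mathbb Eb_tb_{t-1}\le\kappa\,\mathbb Eb_t^2\le2\kappa\,\mathbb EI(\nu_t).
$$
Small alternating flows approach equality. Thus $\chi_\star=2\kappa$ and $M=1/(2\kappa)$.

In this example we can also find the exact value and the prefactor. Let $\mathsf e(q,b)$ be the entropy of the law on $\mathcal A$ with mass $q$ at $0$ and mean $b$.

**Proposition 18.** Put $j=\gamma\kappa>0$. Then
$$
\bar H_\gamma(0)=\max\{\mathsf e(jb^2,b):b\ge0,\ b+jb^2\le1\},
$$
and a flow of period two attains this value. As $\gamma\downarrow0$,
$$
G(\gamma)\sim\tfrac12\,e^{-1/(2\kappa\gamma)}.
$$

*Proof.* Let $q_t$ be the idle fraction. Feature matching reads $\mathbb Eq_t=-j\,\mathbb Eb_tb_{t-1}$. State-independent policies with $q_t=jb^2$ and $b_t$ alternating between $b$ and $-b$, started at a random phase, are therefore feasible. This proves the lower bound.

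Conversely, every feasible flow has $\mathbb Eq_t\le j\,\mathbb Eb_t^2$. For $\alpha>0$, we deduce
$$
\mathbb Eh(\nu_t)\le\max_{q,b}\{\mathsf e(q,b)+\alpha(jb^2-q)\}=\max_{\tau\in\mathbb R}\Big\{\log(e^{-\alpha}+2\cosh\tau)-\frac{\tau^2}{4\alpha j}\Big\}.
$$
The equality uses $\alpha jb^2=\max_\tau\{\tau b-\tau^2/(4\alpha j)\}$ and the Gibbs variational formula. This is the mean-field Blume–Capel variational problem studied by Ellis et al. (2005).

With $c=e^{-\alpha}/2$, the second derivative of the logarithmic term is $(1+c\cosh\tau)/(c+\cosh\tau)^2$. It decreases strictly on $\tau\ge0$. The derivative of the objective is thus strictly concave there and vanishes at $0$, so the maximiser $\tau\ge0$ is unique. The maximiser $(q_\alpha,b_\alpha)$ with $b_\alpha\ge0$ is then unique as well, and hence continuous in $\alpha$.

The quantity $jb_\alpha^2-q_\alpha$ tends to $-1/3$ as $\alpha\downarrow0$ and to $j$ as $\alpha\to\infty$. At an $\alpha$ where it vanishes, the upper bound equals $\mathsf e(jb_\alpha^2,b_\alpha)$. This proves the formula.

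Finally,
$$
\mathsf e(q,b)\le\log2+q\log\frac e{2q}-\frac{b^2}2,
$$
and the two sides differ by $O(q^2+b^4)$ near $(0,0)$. With $b^2=q/j$, the right side is largest at $q=\frac12e^{-1/(2j)}$, where it equals $\log2+q$. The difference there is $O(q^2/j^2)=o(q)$. ∎

The gap need not be small. Take $\kappa=0.8$ and $\gamma=1$. Let the agents stay idle with probability $0.162$ and request the providers with probabilities $0.644$ and $0.194$, exchanging these two at every step. This reproduces the expert's long-run statistics exactly and has entropy $0.896$, against the frozen value $0.693$.

At every $\gamma>0$ the optimal entropy exceeds $\log2$, so every maximiser uses the strictly dominated action. The equilibrium property of the frozen solution therefore does not carry over to the large-population limit.

## 6 Conclusion

Maximising causal entropy does not in general commute with freezing the mean-field term. When the susceptibility $\chi_\star$ is positive, the least biased explanation of an equilibrium's time averages is a fluctuating population that also uses excluded actions. This holds at arbitrarily weak coupling, and one maximum-margin problem determines both the exponential order of the effect and the recovered reward. Observing the second moment of the population removes it.

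Several questions remain open. The borderline case $\chi_\star=0$ is covered only under the alternative hypothesis of Theorem 10(i). We have obtained the prefactor of $e^{-M/\gamma}$ only in the example. Our limits are also taken in the order $N\to\infty$, then $\gamma\downarrow0$, and we do not treat the joint regime.

## Appendix A. Proofs From the Preliminaries

**Proof of Lemma 4.** The marginal of a flow is closed by stationarity. Conversely, let $m$ be closed, and draw $\nu_{t+1}$ from the conditional law of $m$ given $\nu^{\mathcal X}=F(\nu_t)$. Closedness says that $m$ is invariant for this Markov kernel. The two-sided stationary chain is the required flow.

Given $(\pi_t)$, iterate the maps $\mu\mapsto F(\mu\otimes\pi_t)$ from time $-n$. By (1), the iterates converge as $n\to\infty$, independently of the starting point. The limit is the unique solution of the recursion. It is a fixed function of the past policies, and is therefore stationary. ∎

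**Proof of Theorem 5.** Write $\operatorname{Ent}$ for Shannon entropy. The empirical law of $N$ independent variables on an $n$-point set is within $\sqrt{n/N}$ of its mean in expected $\ell_1$ norm.

(i) In stationarity, $\mu_{t+1}^N$ and $\mu_t^N$ have the same law, and $\mathbb E\|\mu_{t+1}^N-F(\nu_t^N)\|\le\sqrt{|\mathcal X|/N}$. By continuity of $F$ and $s$, the measure $m$ is closed and $\int s\,dm=y$.

The variable $\nu^N$ takes at most $(N+1)^{|\mathcal X||\mathcal A|}$ values. Given $\mathbf x$ and $\nu^N$, the multinomial bound leaves at most $e^{Nh(\nu^N)}$ joint actions. Hence
$$
\operatorname{Ent}(\mathbf a\mid\mathbf x)\le|\mathcal X||\mathcal A|\log(N+1)+N\,\mathbb Eh(\nu^N).
$$
Divide by $N$ and use the continuity of $h$.

(ii) Let $\nu_t=\mu_t\otimes\pi_t$ be a flow with marginal $m$. Conditionally on this flow, start the agents independently from $\mu_0$ and let them use $\pi_t$ independently. By (1),
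$$
\mathbb E\|\mu_{t+1}^N-\mu_{t+1}\|\le\rho\,\mathbb E\|\mu_t^N-\mu_t\|+\sqrt{|\mathcal X|/N}.
$$
It follows that $\mathbb E\|\nu_t^N-\nu_t\|\le CN^{-1/2}$ for all $t\ge0$. Since $s$ is Lipschitz, $\mathbb Es(\nu_t^N)$ is within $CN^{-1/2}$ of $\int s\,dm$. Since conditioning reduces entropy,
$$
\tfrac1N\operatorname{Ent}(\mathbf a_t\mid\mathbf x_t)\ge\mathbb E\sum_x\mu_t^N(x)\operatorname{Ent}(\pi_t(\cdot\mid x))\ge\int h\,dm-CN^{-1/2}.
$$
Take a limit point of the Cesàro averages of the laws of $(\mathbf x_t,\mathbf a_t)$. It satisfies the balance equations of the joint system, so it is the invariant law of a joint policy. The bound on the statistic is preserved by linearity. The entropy bound is preserved by concavity and continuity. Taking $m=\delta_{\nu_E}$ gives the bound on $y_N^E$.

(iii) Parts (i) and (ii) say that $-H_N$ epi-converges to $-\bar H$. We use the following result (Rockafellar and Wets, 1998, Theorem 7.17). If convex functions on a Euclidean space epi-converge to a lower semicontinuous convex function whose domain has non-empty interior, then they converge uniformly on compact subsets of that interior.

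Thus $H_N\to\bar H$ uniformly on a ball around $0$, and $H_N(y_N^E)\to\bar H(0)$. Concave functions that are uniformly bounded on a ball have multipliers on a smaller ball, and these are uniformly bounded. Passing to the limit in Definition 2 shows that, for any limit point $w$, the origin is a local maximiser of $\bar H+\langle w,\cdot\rangle$. By concavity it is a global maximiser. ∎

## Appendix B. Proofs From the Linear Reward Section

**Proof of Lemma 7.** By feature matching, $\nu^\star$ maximises $\nu[r(\cdot,\mu_E)]$ on the polytope of probability measures with $F_0(\nu)=\nu^{\mathcal X}$. If it had full support, it would lie in the relative interior of that polytope. The functional would then be constant there, contrary to Assumption 6. Thus $S^c\ne\emptyset$.

Suppose that $v[g_0]=0$ for some $v\in\mathcal V$. For small $\epsilon>0$, the measure $\nu^\star+\epsilon v$ would be feasible for (OPT), with entropy $H^\star+\epsilon\log(1/\epsilon)+O(\epsilon)$. This is impossible. Hence $0$ lies outside the closed convex set (2), and strict separation gives $\lambda^\circ$.

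Finally, $\nu^\star$ lies in the relative interior of $\mathcal P(S)$ and maximises Shannon entropy there subject to $\nu[g_0]=0$. By the Lagrange multiplier rule, $\log\nu^\star$ is an affine function of $g_0$ on $S$. So is $\log\mu_E(x)$, through the third component of $g_0$. Subtracting gives (3) up to a constant, and averaging against $\nu^\star$ identifies the constant as $-H^\star$. ∎

**Proof of Lemma 8.** By (6), $d_t=\sum_{j\ge0}P^jBu_{t-1-j}$. Minkowski's inequality and stationarity give
$$
\mathbb E\|d_t\|^2\le(1-\kappa)^{-2}\,\mathbb E\|u_t\|^2.
$$
Pinsker's inequality gives $\|u_t\|^2\le2I(\nu_t)$, and the bound on $\nu_t-\nu^\star$ follows from (6).

Fix $x$. If $\mu_t(x)\ge\mu_E(x)/2$, then $K_{\pi_t}(x)\le CI(\nu_t)$. Otherwise $\|d_t\|\ge\mu_E(x)/2$, and the boundedness of $K_{\pi_t}$ gives $K_{\pi_t}(x)\le C\|d_t\|^2$. Taking the maximum over $x$ and then expectations completes the proof. ∎

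## References

P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

Ş. K. Alkır, N. Saldı, B. Anahtarcı, and C. D. Karıksız. Maximum entropy inverse reinforcement learning for mean-field games with average reward. arXiv:2606.16759, 2026.

B. Anahtarci, C. D. Kariksiz, and N. Saldi. Maximum causal entropy IRL in mean-field games and GNEP framework for forward RL. arXiv:2401.06566, 2024.

B. Anahtarci, C. D. Kariksiz, and N. Saldi. Kernel based maximum entropy inverse reinforcement learning for mean-field games. arXiv:2507.14529, 2025.

E. Bayraktar and A. D. Kara. Infinite horizon average cost optimality criteria for mean-field control. arXiv:2309.11744, 2023.

L. Bertini, A. De Sole, D. Gabrielli, G. Jona-Lasinio, and C. Landim. Current fluctuations in stochastic lattice gases. *Physical Review Letters*, 94:030601, 2005.

S. Bittanti, G. Fronza, and G. Guardabassi. Periodic control: A frequency domain approach. *IEEE Transactions on Automatic Control*, 18:33–38, 1973.

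T. Bodineau and B. Derrida. Distribution of current in nonequilibrium diffusive systems and phase transitions. *Physical Review E*, 72:066110, 2005.

Y. Chen, L. Zhang, J. Liu, and M. Witbrock. Adversarial inverse reinforcement learning for mean field games. *AAMAS*, 2023.

R. S. Ellis, P. T. Otto, and H. Touchette. Analysis of phase transitions in the mean-field Blume–Emery–Griffiths model. *Annals of Applied Probability*, 15:2203–2254, 2005.

D. Gabrielli and D. R. M. Renger. Dynamical phase transitions for flows on finite graphs. arXiv:2005.03262, 2020.

M. Huang, R. P. Malhamé, and P. E. Caines. Large population stochastic dynamic games: Closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Communications in Information and Systems*, 6:221–252, 2006.

Q. Jacquet, W. van Ackooij, C. Alasseur, and S. Gaubert. Ergodic control of a heterogeneous population and application to electricity pricing. arXiv:2204.01410, 2022.

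G. Lambrecht and M. Laurière. Population-aware imitation learning in mean-field games with common noise. arXiv:2605.03357, 2026.

J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2:229–260, 2007.

J. Liao, E. X. Fang, Z. Yang, and V. Tarokh. Uncovering incentives in large populations: Statistical foundations of inverse mean-field games. arXiv:2612.20665, 2026.

A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

R. E. Peierls. *Quantum Theory of Solids*. Oxford University Press, 1955.

G. Ramponi, P. Kolev, O. Pietquin, N. He, M. Laurière, and M. Geist. On imitation in mean-field games. arXiv:2306.14799, 2023.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. *NeurIPS*, 2003.

F. Wu, J. Ke, and A. Wu. Inverse reinforcement learning with the average reward criterion. *NeurIPS*, 2023.

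B. D. Ziebart, J. A. Bagnell, and A. K. Dey. Modeling interaction via the principle of maximum causal entropy. *ICML*, 2010.

B. D. Ziebart, J. A. Bagnell, and A. K. Dey. Maximum causal entropy correlated equilibria for Markov games. *AAMAS*, 2011.
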